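# A Finite-Dimensional Classification of the Groups Admitting Invariant Maximal Monotone Extensions

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This note has its origin in Minty's tool-theorem [8], which unites Kirszbraun's Theorem [7] with the Lemma of Debrunner and Flor [6]. Minty observed that monotonicity needs nothing but a quadratic form $Q$: a set $S$ is *monotone* if $Q(s-s')\geqslant 0$ for all $s,s'\in S$. His theorem adjoins a point to a finite monotone set, but it does so by means of an auxiliary linear mapping $P$, which need not respect the symmetries of $S$. We ask when the symmetries can be kept.

Say that a group has the *extension property* if each nonempty invariant monotone set lies in an invariant maximal monotone set. The group $O(1,1)$ of the form $x^2-y^2$ lacks it. Indeed, any $z\neq0$ is displaced in a negative direction by some reflection, so that $\{0\}$ is the only nonempty invariant monotone set.

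The closest earlier result is due to Cavagnari, Savaré and Sodini [4]. They prove the extension property in $X\times X^*$, with $X$ reflexive, for groups which act on the two factors separately and preserve the pairing and the norms, or more generally the pairing and a finite self-dual kernel. Their tool is the kernel average of Bauschke and Wang [2]. An average which uses the product structure in place of a norm appears in [10]. The corresponding problem for linear subspaces goes back to Phillips [11] and Naimark [9].

Here we determine all groups $\Gamma$ of linear isometries of a finite-dimensional nondegenerate form which have the extension property. Let $N$ be maximal among the invariant subspaces on which $Q$ vanishes.

*The group $\Gamma$ has the extension property if and only if, on $N^\perp/N$, it is bounded or it preserves a nonempty open convex cone on which $Q<0$ and whose closure contains no line.*

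This is Theorem 2, which also shows that the same condition suffices when translations and dilations are allowed. Theorem 1 decides the question for each individual set containing the origin, under any linear group of isometries. Theorem 3 shows that, for sets without certain null directions at infinity, the answer does not depend on the set. The sufficiency of the condition fails in Hilbert space, as we show in Section 4.

## 2. RESULTS

All cones are convex, and all except the open ones contain $0$. Let $V$ be a real linear space with a symmetric bilinear form $[\ ,\ ]$. For $C\subset V$ put $C^*=\{v:[v,c]\geqslant0 \text{ for all } c\in C\}$, and call $C$ *acute* if $C\subset C^*$.

LEMMA 1. *Let $C$ and $E$ be acute cones, invariant under a group of linear isometries of $V$. Then* (Part A)
$$C\vee E=\{e+2c:\ e\in E,\ c\in C,\ e+c\in C^*\}$$
*is an invariant acute cone containing $C$, and* (Part B) *$C$ lies in an invariant cone $D$ such that $D=D^*\cap(C-C)$.*

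*Proof.* The set $C\vee E$ is an invariant cone, and it contains $C$ (take $e=0$). It is acute because
$$[e+2c,e'+2c']=[e,e']+2[e+c,c']+2[c,e'+c'].$$

For Part B, put $C'=\{a-\tfrac12b:\ a,b\in C,\ a-b\in C^*\}$. This is an invariant cone between $C$ and $C-C$. It is acute because
$$[a-\tfrac12b,a'-\tfrac12b']=\tfrac12[a,a'-b']+\tfrac12[a-b,a']+\tfrac14[b,b'].$$
Let $C_0=C$, $C_{n+1}=C_n'$ and $D=(C-C)\cap\bigcap_nC_n^*$. Then $D$ contains every $C_n$, whence $D^*\cap(C-C)\subset D$.

Conversely, write $v\in D$ as $a-b$ with $a,b\in C$. Since $v\in C_n^*$ for all $n$, induction gives $v+2^{-n}b\in C_n$. So $[v+2^{-n}b,v']\geqslant0$ for all $v'\in D$, and in the limit $v\in D^*$. ∎

Part A is a conical relative of the averages in [2, 10]. For Euclidean spaces, and without a group, self-dual extensions of cones are due to Barker and Foran [1].

From now on, through Section 3, *$Z\ne0$ is a finite-dimensional real space with a nondegenerate symmetric bilinear form* $\langle\ ,\ \rangle$, and $Q(z)=\langle z,z\rangle$. Choose an orthogonal splitting into a positive and a negative definite part, let $J=\pm I$ on these parts, and put $|z|^2=\langle z,Jz\rangle$. Then $|z|=\max_{|w|\leqslant1}\langle z,w\rangle$, and $\|U^{-1}\|=\|U\|$ for every isometry $U$ of $Q$.

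A *similarity* is a mapping $gz=\rho Uz+b$ with $\rho>0$ and $U$ a linear isometry. The $U$ occurring in a group $G$ of similarities form its *rotation group*.

We use the classical conformal lift. Let $V=Z\times R\times R$, with the nondegenerate form
$$[(z,\mu,\alpha),(z',\mu',\alpha')]=\mu\alpha'+\mu'\alpha-2\langle z,z'\rangle .$$
Put $\hat z=(z,1,Q(z))$ and $\omega=(0,0,1)$. Then $[\hat z,\hat w]=Q(z-w)$, so $S$ is monotone exactly when $\hat S\cup\{\omega\}$ is acute. (The coordinates of $\sum\lambda_i\hat z_i$ are the three sums in Part A of Minty's theorem.) A similarity acts on $V$ by
$$\hat g(z,\mu,\alpha)=\rho^{-1}\bigl(\rho Uz+\mu b,\ \mu,\ \rho^2\alpha+2\rho\langle Uz,b\rangle+\mu Q(b)\bigr).$$
Since $\hat g\hat z=\rho^{-1}\widehat{gz}$ and $\hat g\omega=\rho\omega$, this is an action by isometries.

Given $G$, call a cone $C\subset V$ *admissible* if it is acute and invariant, and contains $\omega$ and some vector with $\mu=1$. Put
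$$W(C)=\{z:(z,0,0)\in C-C\}.$$
This subspace is invariant under the rotation group. Also
$$(z,\mu,\alpha)\in C^\perp\quad\text{implies}\quad \mu=0,\quad z\in W(C)^\perp. \tag{1}$$

LEMMA 2. *If $C$ is admissible and $Q\leqslant0$ on $W(C)^\perp$, there is an invariant maximal monotone set $M$ with*
$$\{z:\hat z\in C\}\subset M\subset\{z:\hat z\in C^*\}.$$

*Proof.* Take the closed cone $D$ of Lemma 1B and put $M=\{z:\hat z\in D\}$. Only maximality needs proof, and for this we follow the method of [3, 13].

Let $V_0=C-C$. Since $D$ contains $V_0\cap V_0^\perp$, we have $D^*\subset V_0+V_0^\perp$, and therefore $D^*=D+V_0^\perp$. By (1) and the hypothesis, $[v,v]\geqslant0$ for all $v\in D^*$.

Let $M\cup\{a\}$ be monotone. After applying the lift of a translation we may suppose $a=0$. Consider the vectors $(z,1,\alpha)$ of $D$. Acuteness bounds $\alpha$ below by an affine function of $z$, so one of them minimizes $\alpha+|z|^2$. The first-order condition at the minimum says that
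$$v=(-Jz,\ 1,\ -\alpha-2|z|^2)$$
has nonnegative product with every $(z',1,\alpha')\in D$. The positive multiples of these vectors are dense in $D$, so $v\in D^*$.

Now $[v,v]\geqslant0$ reads $\alpha+Q(z)+2|z|^2\leqslant0$, while acuteness gives $\alpha\geqslant Q(z)\geqslant-|z|^2$. Thus $\alpha=Q(z)=-|z|^2$. So $z\in M$, and $Q(z-a)\geqslant0$ forces $z=0=a$. ∎

The hypothesis on $W(C)^\perp$ is the natural one. Let $M$ be maximal monotone and let $W$ be the span of $M-M$. Then
$$Q\leqslant0\text{ on }W^\perp,\text{ with equality only on }W\cap W^\perp. \tag{2}$$
For if $l\in W^\perp$, $Q(l)\geqslant0$ and $m\in M$, then $m+l$ can be adjoined to $M$, so that $l\in W$.

Our problem is therefore to enlarge the span of an admissible cone. Call $K\subset Z$ *obtuse* if $\langle k,k'\rangle\leqslant0$ for all $k,k'\in K$. A *future cone* for a group $\Gamma$ of linear isometries is a nonempty invariant open cone on which $Q<0$ and whose closure contains no line.

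LEMMA 3. (Part A) *$\Gamma$ has a future cone if and only if some invariant obtuse set spans $Z$.* (Part B) *The following are equivalent:*

(i) *there are $v\in Z$ and $c,\delta>0$ with $\langle Uv,v\rangle\leqslant c-\delta\|U\|$ for all $U\in\Gamma$;*

(ii) *the form is bounded above on $B\times B$, for some invariant set $B$ with interior points;*

(iii) *$\Gamma$ is bounded or has a future cone.*

*Any interior point of a set $B$ as in* (ii) *serves as $v$ in* (i).

*Proof.* An obtuse spanning set generates an obtuse closed cone with interior points. A line in this cone would be orthogonal to $Z$, so there is none. If $k$ is an interior point, the nonzero functional $\langle k,\cdot\rangle$ is nonpositive on the cone, hence negative at $k$. So the interior is a future cone.

Conversely, let $\Omega$ be a future cone, and let $\Omega^\circ=\{z:\langle z,\Omega\rangle\leqslant0\}$, which has interior points. The set $\Omega\cap\Omega^\circ$ is invariant and obtuse. Suppose that it has no interior. Separation gives $u\neq0$ with $\langle u,\Omega\rangle\geqslant0$ and $\langle u,\Omega^\circ\rangle\leqslant0$. Then $u\in\overline\Omega$, and so $Q(u)=0$. For $k\in\Omega$ and $t>0$ we have $Q(u+tk)<0$, whence $\langle u,k\rangle\leqslant0$. Thus $u\perp\Omega$, which is impossible. Part A is proved.

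If (i) holds, then $\langle Uv',v''\rangle\leqslant c$ for all $U$ and all $v',v''$ in a sufficiently small ball about $v$. The orbit of this ball satisfies (ii), with the same bound $c$.

Let (ii) hold with bound $c$, and let $B$ contain the closed ball of radius $r$ about $v$. Then $\langle z,v\rangle\leqslant c-r|z|$ for $z\in B$. Put $z=U(v\pm u)$ with $|u|\leqslant r$, and average over the two signs. This gives $\langle Uv,v\rangle\leqslant c-r^2\|U\|$, which is (i).

To deduce (iii), we may take $B$ closed and convex. If $B$ is bounded, so is $\Gamma$. Otherwise $B$ has a recession direction $k$ with $|k|=1$. Each $Uk$ is also a recession direction, and so has nonpositive product with $B$ and with $k$. In particular $\langle Uk,v\rangle\leqslant-r|Uk|\leqslant-r/\|U\|$. For $v'=v+tk$ with $t$ large, it follows that
$$\langle Uv',v'\rangle\leqslant c-r^2\|U\|-tr/\|U\|\leqslant-\tfrac12r^2\|U\|\qquad(U\in\Gamma).$$
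The orbit of a small ball about $v'$ is therefore obtuse, and Part A applies.

Finally, (iii) implies (ii): take the orbit of a ball, or the cone generated by an invariant obtuse spanning set. ∎

A subspace $N$ is *null* if $N\subset N^\perp$. If it is also invariant, $\Gamma$ acts by isometries on the nondegenerate space $Z_N=N^\perp/N$. We write $\|U\|_N$ for the operator norm there. If $Z_N=0$, the action counts as bounded.

THEOREM 1. *Let $\Gamma$ be a group of linear isometries of $Z$, and $S$ an invariant monotone set containing $0$. Then $S$ lies in an invariant maximal monotone set if and only if there are an invariant null subspace $N\subset S^\perp$, a vector $v\in N^\perp$, and $c,\delta>0$, such that*
$$\langle Uv,v\rangle\leqslant c-\delta\|U\|_N\qquad(U\in\Gamma), \tag{3}$$
$$\langle v,s\rangle\leqslant c\,(1+Q(s))\qquad(s\in S). \tag{4}$$

*Proof.* On a monotone set containing $0$ we have $Q\geqslant0$ and
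$$2\langle z,z'\rangle\leqslant Q(z)+Q(z'). \tag{5}$$

Let $M\supset S$ be invariant and maximal monotone, let $W$ be its span, and put $N=W\cap W^\perp$. Then $Z_N$ is the orthogonal sum of $W/N$ and $W^\perp/N$, and the latter is negative definite by (2). Choose a simplex of full dimension in $W$ with vertices in $M$, and let $v$ be its barycenter. Then (5) gives (4).

By (5) again, the form is bounded above on the convex hull of the orbits of the vertices. Add the unit ball of $-Q$ in $W^\perp/N$ to the image of this hull. We obtain a set as in Lemma 3(ii), with the class of $v$ in its interior. This gives (3).

Conversely, assume (3) and (4). Let $W$ now be the span of $S$, and put $T=W+(W+N)^\perp\subset N^\perp$. The subspace $T^\perp=W^\perp\cap(W+N)$ is null. Choose a finite set $F\subset S\cup(W+N)^\perp$ which contains $0$ and spans $T$, and put $v_p=v+\varepsilon p$ for $p\in F$. If $\varepsilon>0$ is small, (3), (4) and (5) give a constant $c'$ with
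$$\langle Uv_p,v_{p'}\rangle\leqslant c,\qquad\langle Uv_p,s\rangle\leqslant c'(1+Q(s))$$
for all $U\in\Gamma$, $p,p'\in F$ and $s\in S$. Hence, for large $t$, the vectors $(Uv_p,t,t)$ together with $\hat S$ and $\omega$ generate an admissible cone $C$. Since $W(C)\supset T$, Lemma 2 applies. ∎

When $N$ is a maximal invariant null subspace, we call $Z_N$ the *core* of $\Gamma$. It does not depend on $N$, by the usual Witt argument. Let $N'$ be another choice. Maximality gives $N'\cap N^\perp=N\cap N'=N\cap N'^\perp$. Taking complements, we find $N^\perp\subset N+N'^\perp$, so that $N^\perp=N+(N^\perp\cap N'^\perp)$. Thus both $Z_N$ and $Z_{N'}$ are equivariantly isometric to $(N^\perp\cap N'^\perp)/(N\cap N')$.

THEOREM 2. *For a group $\Gamma$ of linear isometries of $Z$, the following are equivalent:*

(a) *every group of similarities whose rotation group is $\Gamma$ has the extension property;*

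(b) *$\Gamma$ has the extension property;*

(c) *some maximal invariant null subspace lies in an invariant maximal monotone set;*

(d) *on its core, $\Gamma$ is bounded or has a future cone.*

*If these hold and $N_0$ is any $\Gamma$-invariant null subspace, the extension of a set $S$ in* (a) *can be taken inside the closed convex hull of $S+N_0^\perp$.*

*Proof.* Clearly (a) implies (b), and (b) implies (c).

Let $N$ be as in (c), and apply Theorem 1 to $S=N$, obtaining a null subspace $N'\subset N^\perp$ and a vector $v$. Since $N+N'$ is null, $N'\subset N$. By (4), $v\in N^\perp$. As $Z_N$ is a subquotient of $Z_{N'}$, the norm $\|U\|_N$ is at most a constant times $\|U\|_{N'}$. So (3) holds on the core, and Lemma 3 gives (d).

Now assume (d). Let $G$ have rotation group $\Gamma$, and let $S$ be nonempty, monotone and $G$-invariant. Let $C_0$ be the cone generated by $\hat S$, $\omega$, and the vectors
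$$(n,0,t),\qquad n\in N_0,\quad t\geqslant2\sup_{s\in S}\langle n,s\rangle. \tag{6}$$
These are exactly the vectors of $N_0\times\{0\}\times R$ lying in $\hat S^*$, so $C_0$ is admissible. Among the admissible cones $C\supset C_0$, choose one for which $W=W(C)$ has the largest dimension. Put $N=W\cap W^\perp$. We make two claims.

*First, every invariant subspace $L\subset W^\perp$ on which $Q\geqslant0$ lies in $W$.* Let $\tau_l$ be translation by $l\in L$. For $v=(z,\mu,\alpha)$ and $v'=(z',\mu',\alpha')$ in $C$,
$$[\hat\tau_lv,v']=[v,v']+\mu\mu'Q(l)+2\langle l,\mu'z-\mu z'\rangle\geqslant0,$$
because $\mu,\mu'\geqslant0$ and $\mu'z-\mu z'\in W$. Moreover $G$ normalizes this group of translations. So the sets $\hat\tau_lC$ generate an admissible cone, whose associated subspace contains $W+L$. Maximality gives $L\subset W$.

*Second, every invariant obtuse cone $K\subset N^\perp$ lies in $W$.* The cone $E=K\times\{0\}\times R$ is acute and $G$-invariant. Let $k\in K$, $e=(k,0,0)$ and $V_0=C-C$. By (1), $V_0\cap V_0^\perp\subset N\times\{0\}\times R$. So $e$ is orthogonal to $V_0\cap V_0^\perp$; that is, $e\in V_0+V_0^\perp$. Write $e=a-c+e'$ with $a,c\in C$ and $e'\in V_0^\perp$. Then $e+c\in C^*$, so $e$ lies in the span of the admissible cone $C\vee E$. Maximality gives $k\in W$.

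Choose a maximal invariant null subspace $N_1\supset N$. The second claim gives $N_1\subset W$, so $W^\perp\subset N_1^\perp$. We now use (d) on $Z_{N_1}$.

If there is a future cone, Lemma 3A provides an invariant obtuse cone spanning $Z_{N_1}$. Its inverse image is obtuse and spans $N_1^\perp\subset N^\perp$. By the second claim $N_1^\perp\subset W$, so $W^\perp\subset N_1$ is null.

If instead $\Gamma$ is bounded on $Z_{N_1}$, it preserves a Euclidean inner product there. Diagonalize $Q$ with respect to it on the image of $W^\perp$. The sum of the positive eigenspaces is invariant, and $Q\geqslant0$ on its inverse image $L\subset W^\perp$. By the first claim $L\subset W\cap W^\perp$, so there is no positive eigenvalue.

In both cases $Q\leqslant0$ on $W^\perp$, and Lemma 2 yields an invariant maximal monotone set $M\supset S$. Since $\hat M\subset C_0^*$, the vectors (6) show that $\langle n,z\rangle\leqslant\sup_S\langle n,\cdot\rangle$ for all $z\in M$ and $n\in N_0$. These inequalities define the closed convex hull of $S+N_0^\perp$. ∎

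Condition (c) says that null subspaces are the hardest sets to extend. The next theorem treats sets which contain nothing of the kind, even asymptotically.

THEOREM 3. *Let $G$ be any group of similarities of $Z$, and $S$ a nonempty invariant monotone set whose closed convex hull contains no half-line orthogonal to $S-S$. Then $S$ lies in an invariant maximal monotone set if and only if $G$ preserves some maximal monotone set.*

*Proof.* Let $C$ be the closed cone generated by $\hat S$ and $\omega$. We show that $C\cap C^\perp=0$. A vector in this intersection has the form $(z,0,\alpha)$, with $\alpha=2\langle z,s\rangle$ for all $s\in S$, so $z\perp S-S$. Also $z=\lim\mu_jz_j$, with $z_j$ in the convex hull of $S$, $\mu_j\geqslant0$ and $\mu_j\to0$. Thus $s+tz$ lies in the closed convex hull for all $t\geqslant0$. By hypothesis $z=0$, and then $\alpha=0$.

Consequently a relative interior point $c$ of $C$ has positive product with every nonzero vector of $C$. By compactness, each $e\in V$ satisfies $e+tc\in C^*$ for large $t$.

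Now let $M_0$ be an invariant maximal monotone set, and $E$ the cone generated by $\hat M_0$. The span of $C\vee E$ contains $E$, so $W(C\vee E)\supset M_0-M_0$. Apply (2) and Lemma 2. The converse is trivial. ∎

The hypothesis holds if $S$ is bounded, or if $S-S$ spans a nondegenerate subspace. Taking $S=\{0\}$ in Theorems 1 and 3, we obtain a companion to Theorem 2.

COROLLARY. *A group of linear isometries of $Z$ preserves some maximal monotone set if and only if it is bounded or has a future cone on $Z_N$, for some invariant null subspace $N$, not necessarily maximal.*

## 3. COROLLARIES

Take $Z=X\times X^*$ and $Q(x,y)=y(x)$. A rotation group preserving $N_0=\{0\}\times X^*$ has core zero. Theorem 2 then gives an invariant Debrunner–Flor extension with no condition on norms; compare [4, Theorem 2.6] and the formula in [10].

COROLLARY 1. *Let $X$ be finite-dimensional and $S\subset X\times X^*$ nonempty and monotone. Then $S$ has a maximal monotone extension, with domain in the closed convex hull of the domain of $S$, which is invariant under every mapping*
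$$(x,y)\mapsto\bigl(Tx+a,\ \lambda(T^*)^{-1}(y+Ax)+b\bigr)$$
*that carries $S$ onto itself. Here $T$ is invertible, $A:X\to X^*$ is skew, and $\lambda>0$.*

The next statement is a nonlinear, finite-dimensional counterpart of the results in [9, 11].

COROLLARY 2. *A group of similarities of $Z$ has the extension property if its rotation group is commutative, or connected and solvable.*

*Proof.* Every invariant subspace of the core is nondegenerate, so the core is an orthogonal sum of irreducible subspaces. In the complexification of each there is a common eigenvector (by Lie's Theorem in the second case). So the group acts on each summand by real or complex scalars. These have modulus one, since an isometry has determinant $\pm1$. The action on the core is therefore bounded. ∎

For sets symmetric about the origin, nonlinearity gains nothing.

COROLLARY 3. *Let a group $\Gamma$ of linear isometries of $Z$ contain $-I$ and preserve a maximal monotone set. Then it preserves a maximal nonnegative subspace, and it has the extension property.*

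*Proof.* The element $-I$ excludes future cones. By the Corollary to Theorem 3, $\Gamma$ is bounded on some $Z_N$. It is then bounded on the core, which is a subquotient of $Z_N$. It also preserves an orthogonal splitting of $Z_N$ into definite parts, and the inverse image of the positive part is a maximal nonnegative subspace. ∎

The criterion can be evaluated explicitly. Let $F_m^\pm$ be the $2m$-th symmetric power of $R^2$, with the $SL(2,R)$-invariant form given by
$$\langle u^{2m},w^{2m}\rangle=\pm\det(u,w)^{2m}.$$
These are all the irreducible nondegenerate quadratic representations of $SL(2,R)$. So the core of a continuous isometric representation is an orthogonal sum of them. No $m$ occurs with both signs, since the diagonal of $F_m^-\oplus F_m^+$ is null.

COROLLARY 4. *A continuous isometric representation of $SL(2,R)$ on $Z$ has the extension property if and only if it is trivial on its core, or the largest $m$ occurring in the core has the minus sign.*

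*Proof.* The vectors of $F_j^\pm$ fixed by $SO(2)$ are the multiples of the mean $v_j$ of $u^{2j}$ over the unit circle. The number $\pm\langle gv_j,v_j\rangle$ is the mean of $\det(gu,w)^{2j}$, which is comparable to $\|g\|^{2j}$. If the largest index is $m\geqslant1$, the norm of $g$ on the core is comparable to $\|g\|^{2m}$.

With the minus sign, $v_m$ satisfies Lemma 3(i). With the plus sign, suppose that (ii) held, with $B$ convex. Averaging an interior point over $SO(2)$, as in [14], we would obtain a fixed vector $v$ satisfying (i). But every fixed vector has $\langle gv,v\rangle\geqslant-\mathrm{const}\,\|g\|^{2m-2}$. ∎

Consider $Z=F_1^-\oplus F_1^+\oplus F_1^+$. The vector $v_1$ of the first summand satisfies (3) with $N=0$, so there is an invariant maximal monotone set. But the core is $F_1^+$, so the diagonal of the first two summands lies in no such set. Thus the hypothesis on $S$ in Theorem 3 cannot be omitted.

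Future cones are familiar in geometry. For $Q$ of signature $(p,q+1)$, the negative lines form the pseudo-hyperbolic space $\mathbf H^{p,q}$, and a future cone projects to a properly convex open subset of it. We use the following theorem of Seppi, Smith and Toulisse [12, Theorem A]. Let $p\geqslant3$, and let $\Lambda$ be a topologically embedded $(p-1)$-sphere of null lines, no three of which span a space containing a negative definite plane. Then $\Lambda$ is the asymptotic boundary of exactly one complete spacelike $p$-submanifold which is maximal, in the sense of having zero mean curvature.

COROLLARY 5. *Let $p\geqslant3$. A subgroup of $PO(p,q+1)$ which preserves a nonempty properly convex open subset of $\mathbf H^{p,q}$ preserves a complete maximal spacelike $p$-submanifold.*

*Proof.* The group lifts to a linear group with a future cone. Lemma 3A, and Lemma 1B for the form $-\langle\ ,\ \rangle$, give an invariant spanning cone $K=\{z:\langle z,K\rangle\leqslant0\}$. It contains no line. The cone $C=K\times[0,\infty)^2$ is admissible, and $C^*=C$. By Lemma 2, the set $M=\{z\in K:Q(z)=0\}$ is maximal monotone.

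By Kirszbraun's Theorem, $M$ is the graph of a nonexpansive mapping of $R^p$ into $R^{q+1}$. This mapping is positively homogeneous, and $M$ contains no pair of opposite nonzero vectors. Hence the lines through the nonzero points of $M$ form an invariant embedded $(p-1)$-sphere.

The Gram matrix of three points of $M$ has zero diagonal and nonpositive entries. Its trace is zero and its determinant nonpositive, so it cannot have two negative eigenvalues. The quoted theorem applies, and uniqueness gives invariance. ∎

This covers, for $p\geqslant3$, all the $\mathbf H^{p,q}$-convex cocompact groups of Danciger, Guéritaud and Kassel [5]. In [12, Corollary 1.1] the invariant submanifold is obtained when the Gromov boundary of the group is a $(p-1)$-sphere. In that case it is also unique and has compact quotient, neither of which we assert in general.

## 4. INFINITE DIMENSIONS

Minty intended his theorem to reach infinite-dimensional problems by compactness. Theorem 2 admits no such passage: even Corollary 1 is false in Hilbert space.

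Let $X=X^*=L^2(0,\infty;R^2)$ and $\sigma=\operatorname{diag}(1,-1)$. For $u\in H^1(0,\infty;R^2)$,
$$Q(u,-\sigma u')=\tfrac12\,u(0)\cdot\sigma u(0).$$
So $S=\{(u,-\sigma u'):u\in H^1,\ u(0)=0\}$ is a null subspace. It is invariant under the pointwise action $(u,y)\mapsto(Tu,(T^*)^{-1}y)$ of $O(1,1)$, because $(T^*)^{-1}\sigma=\sigma T$.

A monotone set $M\supset S$ lies in $S^\perp$, which consists of the pairs $(u,-\sigma u')$ with $u\in H^1$. If $M$ is invariant, the boundary values $u(0)$ form an $O(1,1)$-invariant monotone set in the plane. We saw in the Introduction that this set must be $\{0\}$. Hence $M=S$. But $S$ is not maximal, since any pair $(u,-\sigma u')$ with $u(0)=(1,0)$ can be adjoined to it.

Thus the hypothesis of an invariant norm or kernel in [4] can be dropped in finite dimensions, but not in Hilbert space. We do not know a criterion which replaces Theorem 2 there.
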